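# SECOND ORDER OPTIMALITY CONDITIONS FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH A DEGENERATE HAMILTONIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of a semilinear elliptic Neumann problem with control bounds and finitely many integral state constraints. Casas and Mateos proved that a regular Pontryagin extremal is locally optimal if the second variation is positive on the $L^2$ critical cone and $H_{uu}$ is uniformly positive where $H_u$ is small. For $C^{1,1}$ domains and symmetric operators with Lipschitz coefficients, we determine the Hamiltonians for which positivity on this cone implies local optimality in every problem with $C^2$ data. Two conditions are together necessary and sufficient. The first is a capacitary inequality for the conjugate of the Hamiltonian. The second concerns $1/H_{uu}$ on the set carrying the critical directions: it is square integrability in dimensions two and three, and it involves the exponential of a Newtonian potential in higher dimensions. Under the first condition alone, quadratic growth in $L^1$ is equivalent to positivity on a weighted critical cone.

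**Key words.** second order optimality conditions, control of elliptic equations, state constraints, degenerate Legendre condition, capacity

**AMS subject classifications.** 49K20, 35J61, 31B15

## 1. Introduction

Our first aim is to find out how much convexity the Hamiltonian of an elliptic control problem must have for positivity on the critical cone to imply local optimality. Our second aim is to characterize quadratic growth when this convexity is not uniform.

Both questions come from Casas and Mateos [4]. Let $\bar u$ be a regular control satisfying Pontryagin's principle. Let $Q$ be the second derivative of the Lagrangian, and let $d$ and $\nu$ be the first two derivatives of the Hamiltonian with respect to the control. By [4, Theorem 4.3], $\bar u$ is a local solution in $L^\infty(\Omega)$ if

$$Q(h)>0\quad\text{for every nonzero critical direction } h\in L^2(\Omega) \tag{1.1}$$

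and, for some $\omega,\tau>0$,

$$\nu\ge\omega\quad\text{a.e. in }\{|d|\le\tau\}. \tag{1.2}$$

Pontryagin's principle only gives $\nu\ge0$ on the set $D$ where $d=0$ and the two control bounds differ. Ordinary problems fall between these two inequalities. With the control cost $|u|^p$, $p>2$, for instance, (1.2) fails when $\bar u$ crosses zero continuously between its bounds.

Most of the literature treats one of two extreme cases. In the first, the Hamiltonian is uniformly convex in some sense. This covers the Legendre forms of Bonnans and Zidani [2], the framework of Casas and Tröltzsch [6], the strong minima of Bayen, Bonnans, and Silva [1], and the recent papers [15], [17]. In the second, the Hamiltonian is affine in the control. Then one assumes coercivity on an enlarged cone, as in Casas [3] and Casas and Mateos [5]; see also [11]. Alternatively, one assumes $|\{|d|\le t\}|\le Ct$ and admits measures as directions [7], [8]. The closest work between these extremes is that of D. and G. Wachsmuth [18], who obtain no-gap conditions in spaces of measures for a smooth functional plus a nonuniformly convex integral of the control. It is known that (1.1) alone does not suffice [9]. To our knowledge, the Hamiltonians for which it does suffice have not been identified.

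We identify them under assumptions (A1) and (A2) below. The answer consists of a capacitary condition $(\mathrm C_r)$, where $r\in\{1,\infty\}$ indicates the norm defining the neighborhoods, and an integrability condition (I). If both hold, then (1.1) implies local optimality in $L^r(\Omega)$. If either fails, then some problem with the same Hamiltonian along $\bar u$ satisfies (1.1) and does not have $\bar u$ as a local solution. No convexity in the control is assumed. Three special cases illustrate the result.

* If $N\le3$, the bounds are inactive, and the Hamiltonian is quadratic in the control, the exact substitute for (1.2) is $1/\nu\in L^2(\Omega)$.
* For an additive control with cost $|u|^p$, $p>2$, and an adjoint state vanishing to first order on an interior hypersurface, the two conditions hold exactly when $p<3$. A weighted cone gives a no-gap criterion for every $p>2$.
* For bang-bang controls with an affine Hamiltonian and $N\le3$, in problems where state and control are separated, the exact condition for $r=\infty$ is $|\{|d|\le t\}|\le Ct$.

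The sufficiency proof follows the indirect scheme of [4]. Normalizing competitors by an integral of excess type is an idea of Hestenes [13]. We also use Maz'ya's truncation method for capacitary inequalities [14] and an estimate of Frazier, Nazarov, and Verbitsky [10].

Section 2 describes the problem, and section 3 introduces the two conditions. Section 4 contains the optimality conditions, and section 5 shows that the hypotheses on the Hamiltonian cannot be weakened. Section 6 deals with separated problems.

## 2. The control problem

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with boundary $\Gamma$, and let

$$Ay=-\sum_{i,j=1}^N\partial_{x_j}[a_{ij}\partial_{x_i}y]+a_0y .$$

The state $y_u$ solves $Ay=f(x,y,u)$ in $\Omega$, $\partial_{n_A}y=0$ on $\Gamma$. With $F_j(y)=\int_\Omega g_j(x,y,\nabla y)\,dx$ and $u_a\le u_b$ in $L^\infty(\Omega)$, we study

$$(\mathrm P)\quad\begin{cases}\text{Minimize } J(u)=\int_\Omega L(x,y_u,u)\,dx,\\ u_a\le u\le u_b\ \text{ a.e. in }\Omega,\\ F_j(y_u)=0,\quad 1\le j\le n_e,\\ F_j(y_u)\le0,\quad n_e<j\le n_e+n_i .\end{cases}$$

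We call a function on $\Omega\times\mathbb R^m$ *uniformly $C^2$* if it is measurable in $x$, is $C^2$ in the other variables, and its derivatives of orders $0,1,2$ in those variables are bounded and uniformly continuous on bounded sets, uniformly in $x$. We assume the following throughout.

**(A1)** $\Gamma$ is of class $C^{1,1}$. The matrix $(a_{ij})$ is symmetric, Lipschitz, and uniformly elliptic. Moreover, $0\le a_0\in L^\infty(\Omega)$ and $a_0\not\equiv0$.

**(A2)** The functions $f$, $L$, and $g_j$ are uniformly $C^2$, and $\partial f/\partial y\le0$.

*Remark 2.1.* The smoothness required of $f$ and $L$ in $(y,u)$ is that of [4]. We ask more than [4] of the domain, the operator, and the dependence on $x$, and our state constraints are integrals.

A control is *admissible* if it satisfies the bounds, and *feasible* if it also satisfies the state constraints. Because of the bounds, local optimality in $L^1(\Omega)$ is the same as local optimality in any $L^s(\Omega)$ with $s<\infty$.

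The arguments of [4, section 2] and elliptic regularity [16] show that $u\mapsto y_u$ is $C^2$ from $L^\infty(\Omega)$ to $W^{2,s}(\Omega)$ for all $s<\infty$. Hence $J$ and $G_j(u)=F_j(y_u)$ are $C^2$. If admissible controls converge in $L^1(\Omega)$, their states converge in $C^1(\bar\Omega)$.

Let $a(\cdot,\cdot)$ be the bilinear form of $A$, and let $H=L+\varphi f$. Fix a feasible $\bar u$ with state $\bar y$, and multipliers such that $\bar\lambda_j\ge0$ and $\bar\lambda_jG_j(\bar u)=0$ for $j>n_e$. Put

$$\Phi=\sum_j\bar\lambda_jF_j,\qquad \mathcal L=J+\sum_j\bar\lambda_jG_j .$$

A bar denotes evaluation at $(x,\bar y,\bar u,\bar\varphi)$, where the adjoint state $\bar\varphi$ is defined by

$$a(\bar\varphi,\zeta)=\int_\Omega\bar H_y\zeta\,dx+\Phi'(\bar y)\zeta\qquad\forall\zeta\in H^1(\Omega). \tag{2.1}$$

We say that $\bar u$ is an *extremal* if the excess function

$$E(x,v)=H(x,\bar y(x),\bar u(x)+v,\bar\varphi(x))-H(x,\bar y(x),\bar u(x),\bar\varphi(x)) \tag{2.2}$$

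is nonnegative whenever $u_a(x)\le\bar u(x)+v\le u_b(x)$, for a.e. $x$.

Let $I_0=\{j:G_j(\bar u)=0\}$. The extremal is *regular* if there are $\varepsilon_0>0$ and functions $\bar h_j\in L^\infty(\Omega)$, vanishing outside $\{u_a+\varepsilon_0\le\bar u\le u_b-\varepsilon_0\}$, such that

$$G_i'(\bar u)\bar h_j=\delta_{ij},\qquad i,j\in I_0. \tag{2.3}$$

These are the first order hypotheses of [4, Theorem 4.3].

Write $d=\bar H_u$, $\nu=\bar H_{uu}$, and $D=\{d=0,\ u_a<u_b\}$. Let $z_h$ solve $(A-\bar f_y)z_h=\bar f_uh$ with the Neumann condition. Then

$$\mathcal L'(\bar u)h=\int_\Omega dh\,dx,\qquad G_j'(\bar u)h=F_j'(\bar y)z_h=\int_\Omega\bar f_u\varphi_jh\,dx,$$

$$Q(h):=\mathcal L''(\bar u)h^2=\int_\Omega\big(\nu h^2+2\bar H_{yu}hz_h+\bar H_{yy}z_h^2\big)dx+\Phi''(\bar y)z_h^2 . \tag{2.4}$$

The adjoint states $\varphi_j$ and $\bar\varphi$ are bounded, by [4, Lemma 2.4]. A function $h$ is a *critical direction* if

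$$h=0\text{ outside }D,\qquad h\ge0\text{ where }\bar u=u_a,\qquad h\le0\text{ where }\bar u=u_b, \tag{2.5}$$

$$G_j'(\bar u)h\le0\ \text{ for } j\in I_0,\quad\text{with equality if } j\le n_e\text{ or }\bar\lambda_j>0. \tag{2.6}$$

We denote by $C_{L^2}$ the cone of critical directions in $L^2(\Omega)$.

We also need some potential theory. Let $T$ be the inverse of $A$ under the Neumann condition, and let $\mathcal G$ be its kernel. Put $\mathcal N(x)=|x|^{2-N}$ if $N\ge3$, and $\mathcal N(x)=\log(2R/|x|)$ if $N=2$, where $R=\operatorname{diam}\Omega$. Then

$$C^{-1}\mathcal N(x-x')\le\mathcal G(x,x')\le C\mathcal N(x-x'),\qquad|\nabla_x\mathcal G(x,x')|\le C\,\frac{\mathcal N(x-x')}{|x-x'|}. \tag{2.7}$$

The first two of these classical bounds follow by integrating in time the two-sided Gaussian estimates for the Neumann heat kernel [12]. The third follows from local $W^{2,s}$ estimates. The same bounds hold for $A-\bar f_y$.

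We give $H^1(\Omega)$ the norm $\|\zeta\|_A=a(\zeta,\zeta)^{1/2}$ and write $\|\cdot\|_*$ for the dual norm. Thus $\|w\|_*^2=\int_\Omega w\,Tw\,dx$ for $w\in L^2(\Omega)$. For measurable $w$ set

$$[w]=\sup\Big\{\int_\Omega|w\zeta|\,dx:\ \|\zeta\|_A\le1\Big\}\in[0,\infty].$$

This quantity is subadditive, is monotone in $|w|$, and passes to increasing limits. By the Sobolev inequality, there is $\theta>0$ such that

$$\|w\|_{L^1}\le C[w],\qquad\|w\|_*\le[w],\qquad[w1_F]\le C|F|^\theta\|w\|_{L^2}. \tag{2.8}$$

Moreover, $\|w\|_*=[w]$ when $w$ has constant sign.

## 3. Two conditions on the Hamiltonian

The conditions will depend only on $(u_a,u_b,\bar u,E)$. We call such a quadruple a *profile* if $u_a\le\bar u\le u_b$ are bounded, $E$ is uniformly $C^2$, and $E(x,v)\ge E(x,0)=0$ whenever $u_a\le\bar u+v\le u_b$. A profile determines $d=E_v(\cdot,0)$, $\nu=E_{vv}(\cdot,0)$, and $D$, and we have $\nu\ge0$ in $D$.

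For $0<\varepsilon\le\infty$ and $t>0$ define

$$E^*_\varepsilon(x,t)=\max\{t|v|-E(x,v):\ |v|\le\varepsilon,\ u_a(x)\le\bar u(x)+v\le u_b(x)\}.$$

For measurable $K\subset\Omega$ let $\operatorname{cap}K=\inf\{\|\zeta\|_A^2:\zeta\ge1\text{ a.e. in }K\}$, and set

$$m(\varepsilon,\delta)=\sup\Big\{\frac{1}{t^2\operatorname{cap}K}\int_KE_\varepsilon^*(x,t)\,dx:\ t>0,\ 0<|K|\le\delta\Big\}.$$

The capacitary condition has two versions, of which the second is stronger:

$$(\mathrm C_\infty)\quad\lim_{\delta\to0}m(\delta,\delta)=0,\qquad\qquad(\mathrm C_1)\quad\lim_{\delta\to0}m(\infty,\delta)=0 .$$

Let $V=1/\nu\in(0,\infty]$ in $D$, and $V=0$ elsewhere. The integrability condition is

$$(\mathrm I)\qquad V\exp(\lambda\,\mathcal N*V)\in L^2(\Omega)\quad\text{for every }\lambda>0 .$$

If $N\le3$, then $\mathcal N$ is locally square integrable, and (I) says exactly that $V\in L^2(\Omega)$. None of these conditions depends on $A$.

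**Example 3.1.** *Quadratic minorants.* Suppose that $E(x,v)\ge w(x)v^2$ for all $v$ allowed by the bounds, with $w>0$. Then $E^*_\infty\le t^2/(4w)$. Suppose also that $1/w\in L^s(\Omega)$ with $s\ge N/2$ and $s>1$. The Hölder and Sobolev inequalities give

$$\int_Kw^{-1}dx\le C\|1/w\|_{L^s(K)}\operatorname{cap}K,$$

so $(\mathrm C_1)$ holds. If the minorant is valid only for $|v|\le\varepsilon$, we obtain $(\mathrm C_\infty)$.

In particular, (1.2) implies $(\mathrm C_\infty)$ and (I), with $w$ constant. If $N\le3$, $u_a<u_b$, and $E=\nu v^2/2$, then $(\mathrm C_r)$ and (I) together are equivalent to $1/\nu\in L^2(\Omega)$.

**Example 3.2.** *The exponential factor.* Let $\Omega=B_{1/2}(0)\subset\mathbb R^4$, $u_a<u_b$, and $E=\nu v^2/2$ with $\nu=|x|^2\log^\gamma(1/|x|)$, $\gamma>1/2$. Then $V\in L^2(\Omega)$, and $(\mathrm C_1)$ holds. Newton's theorem gives

$$\mathcal N*V(x)=c\int_{|x|}^{1/2}\frac{ds}{s\log^\gamma(1/s)}+O(1).$$

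Hence (I) holds if and only if $\gamma>1$.

**Example 3.3.** *Power costs.* Let $f=f^1(x,y)+u$ and $L=L^1(x,y)+|u|^p/p$, with $p>2$ and constant bounds $u_a<0<u_b$. Suppose that $|\bar\varphi|$ is comparable to the distance $\varrho$ from a nonempty compact $C^1$ hypersurface in $\Omega$. At an extremal, $|\bar u|^{p-2}$ is then comparable to $\varrho^\gamma$, where $\gamma=(p-2)/(p-1)<1$. Also $E\ge c|\bar u|^{p-2}v^2$. The trace inequality gives, for small $s$,

$$\int_K\varrho^{-\gamma}dx\le Cs^{1-\gamma}\operatorname{cap}K+s^{-\gamma}|K| .$$

Since $|K|/\operatorname{cap}K\to0$ as $|K|\to0$, condition $(\mathrm C_1)$ holds for all $p$ and $N$. The potential $\mathcal N*V$ is bounded. Therefore (I) holds if and only if $2\gamma<1$, that is, $p<3$.

We call $v$ a *variation* if $\bar u+v$ is admissible, and we write

$$\mathcal E(v)=\int_\Omega E(x,v(x))\,dx .$$

A bounded function $h$ vanishing outside $D$ is *attainable* if $th$ is a variation for small $t>0$. In that case

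$$\mathcal E(th)=\frac{t^2}2\int_\Omega\nu h^2dx+o(t^2). \tag{3.1}$$

Let $\sigma=1$ where $\bar u<u_b$, and $\sigma=-1$ elsewhere. Every measurable $e\ge0$ vanishing outside $D$ is an increasing limit of functions $e_n\ge0$ such that $\sigma e_n$ is attainable.

**Lemma 3.4.** *Let $\tilde m(\varepsilon,\delta)$ be the least constant such that $[v]^2\le\tilde m\,\mathcal E(v)$ for all variations with $|v|\le\varepsilon$ and $|\{v\ne0\}|\le\delta$, with $\tilde m=\infty$ if there is none. Then $4m\le\tilde m\le64m$.*

*Proof.* Suppose that $\tilde m<\infty$, and take $t$ and $K$ as in the definition of $m$. On $K$, let $v$ be a measurable maximizer in the definition of $E_\varepsilon^*(\cdot,t)$, and let $v=0$ elsewhere. Since $\|v\|_{L^1}\le[v](\operatorname{cap}K)^{1/2}$,

$$\int_KE^*_\varepsilon(x,t)\,dx\le t\big(\tilde m\,\mathcal E(v)\operatorname{cap}K\big)^{1/2}-\mathcal E(v)\le\tfrac14\tilde m\,t^2\operatorname{cap}K .$$

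Now suppose that $m<\infty$. Take $v$ as in the statement and $\zeta\in H^1(\Omega)$. For $j\in\mathbb Z$ set

$$K_j=\{v\ne0,\ 2^j\le|\zeta|<2^{j+1}\},\qquad\zeta_j=\min\{(|\zeta|-2^{j-1})^+,2^{j-1}\}.$$

The functions $\zeta_j$ are nonnegative, add up to $|\zeta|$, and have gradients carried by disjoint sets. Thus $\sum_j\|\zeta_j\|_A^2\le\|\zeta\|_A^2$. Also $\operatorname{cap}K_j\le4^{1-j}\|\zeta_j\|_A^2$. Consequently,

$$\int_\Omega|v\zeta|\,dx-\mathcal E(v)\le\sum_j\int_{K_j}E_\varepsilon^*(x,2^{j+1})\,dx\le16m\|\zeta\|_A^2 .$$

Optimizing over $\zeta$ yields $[v]^2\le64m\,\mathcal E(v)$. $\square$

When $\nu>0$ a.e. in $D$, let $L^2_\nu$ be the space of functions $h$ that vanish outside $D$ and satisfy $\|h\|_\nu^2=\int_D\nu h^2dx<\infty$. For bounded $\mu\ge0$ put

$$b(\mu)=\sup\{[\mu h]:\|h\|_\nu\le1\}\in[0,\infty].$$

Like $[\cdot]$, the function $b$ is sublinear and monotone, and it passes to increasing limits. We say that $\nu$ is *tight* if $\nu>0$ a.e. in $D$ and $b(1_{\{V>M\}})\to0$ as $M\to\infty$. By (2.8), $b(1_F)\le b(1_{\{V>M\}})+C|F|^\theta M^{1/2}$. Hence tightness implies

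$$b(1)<\infty,\qquad b(1_F)\to0\ \text{ as }|F|\to0 . \tag{3.2}$$

**Lemma 3.5.** *If $(\mathrm C_\infty)$ holds, then $\nu$ is tight.*

*Proof.* Take $\delta$ with $m(\delta,\delta)<\infty$, and $F\subset D$ with $|F|\le\delta$. For attainable $h$ vanishing outside $F$, Lemma 3.4 and (3.1) give

$$[h]^2\le32\,m(\delta,\delta)\int_F\nu h^2dx .$$

By monotone convergence this holds for every measurable $h$ vanishing outside $F$. The choice $h=1_F$ shows that $\nu>0$ a.e. in $D$. Then $|\{V>M\}|\to0$, and the same inequality gives tightness. $\square$

The next lemma replaces weak compactness in $L^2(\Omega)$.

**Lemma 3.6.** *Assume $(\mathrm C_r)$, where $r\in\{1,\infty\}$. Let $v_k\ne0$ be variations tending to zero in $L^r(\Omega)$, and let $t_k=\mathcal E(v_k)^{1/2}$. Then $[v_k]\le Ct_k$ for large $k$. Moreover, there are a subsequence and a function $h\in L^2_\nu$, satisfying (2.5) and $\|h\|_\nu^2\le2$, such that*

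$$\|\beta_kv_k/t_k-\beta h\|_*\to0 \tag{3.3}$$

*whenever $\{\beta_k\}$ is bounded in $L^\infty(\Omega)$ and $\beta_k\to\beta$ in measure.*

*Proof.* By Lemma 3.5, the sets

$$\Omega_n=\{u_a=u_b\}\cup\{|d|\ge1/n\}\cup\{d=0,\ \nu\ge1/n\}$$

increase to $\Omega$ up to a null set. Put $\rho_k=\|v_k\|_{L^1}^{1/2}$, so that $|\{|v_k|>\rho_k\}|\le\rho_k\to0$. Let $v_{k,n}$ equal $v_k$ on $\Omega_n\cap\{|v_k|\le\rho_k\}$ and zero elsewhere.

By Lemma 3.4 and $(\mathrm C_r)$, there are numbers $\eta_n\to0$ such that, for large $n$ and $k\ge k(n)$,

$$[v_k-v_{k,n}]\le\eta_nt_k. \tag{3.4}$$

Since $E\ge0$, we have $dv_k\ge0$. After increasing $k(n)$, Taylor's formula gives

$$\frac1{2n}\int_{\Omega\setminus D}|v_{k,n}|\,dx+\frac{1-1/n}2\int_D\nu v_{k,n}^2\,dx\le t_k^2. \tag{3.5}$$

Thus $\|v_{k,n}\|_{L^2}\le C_nt_k$. Together with (3.4) for one fixed $n$, this proves $[v_k]\le Ct_k$. In particular $t_k>0$, and clearly $t_k\to0$.

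A diagonal argument gives a subsequence and a measurable $h$ such that $v_{k,n}/t_k\rightharpoonup h1_{\Omega_n}$ in $L^2(\Omega)$ for every $n$. The sign conditions pass to the limit. By (3.5), $h=0$ outside $D$ and $\|h\|_\nu^2\le2$.

For fixed $n$, the functions $\beta_kv_{k,n}/t_k$ converge to $\beta h1_{\Omega_n}$ weakly in $L^2(\Omega)$, hence in $\|\cdot\|_*$. By (3.4) and (3.2), the upper limit of the norm in (3.3) is therefore at most $C\eta_n+C\|h1_{\Omega\setminus\Omega_n}\|_\nu$. It remains to let $n\to\infty$. $\square$

## 4. Second order optimality conditions involving the excess function

In this section $\bar u$ is a regular extremal whose profile satisfies $(\mathrm C_r)$. By (3.2), $[h]\le C\|h\|_\nu$. Hence $h\mapsto z_h\in H^1(\Omega)$, the functionals $G_j'(\bar u)$, and the form $Q$ are defined and continuous on $L^2_\nu$. We introduce the weighted critical cone

$$C_\nu=\{h\in L^2_\nu:\ h\text{ satisfies (2.5) and (2.6)}\}\supset C_{L^2}.$$

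The attainable critical directions are dense in $C_\nu$. The argument is that of [4, Proposition 3.6]. Given $h\in C_\nu$, let $\hat h_n=h$ where $|h|\le n$ and $u_a\le\bar u+h/n\le u_b$, and let $\hat h_n=0$ elsewhere. Then

$$h_n=\hat h_n+\sum_{j\in I_0}\big(G_j'(\bar u)(h-\hat h_n)\big)\bar h_j$$

is attainable and critical, and $h_n\to h$ in $L^2_\nu$.

**Theorem 4.1.** *Assume (A1) and (A2). Let $r\in\{1,\infty\}$, and let $\bar u$ be a regular extremal satisfying $(\mathrm C_r)$. The following statements are equivalent.*

(a) *$Q(h)>0$ for all $h\in C_\nu\setminus\{0\}$.*

(b) *There is $\delta>0$ such that $Q(h)\ge\delta\int_\Omega\nu h^2dx$ for all $h\in C_{L^2}$.*

(c) *There is $\alpha>0$ such that $J(u)\ge J(\bar u)+\alpha\,\mathcal E(u-\bar u)$ for all feasible $u$ in an $L^r(\Omega)$ neighborhood of $\bar u$.*

(d) *There is $\alpha>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_{L^1}^2$ for all feasible $u$ in an $L^r(\Omega)$ neighborhood of $\bar u$.*

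*Proof.* Density gives (b) $\Rightarrow$ (a). The first assertion of Lemma 3.6 shows that $\|v\|_{L^1}^2\le C\mathcal E(v)$ for variations that are small in $L^r(\Omega)$. Thus (c) $\Rightarrow$ (d). The remaining implications take three steps.

(i) *(c) implies (b), and (d) implies (a).* Let $h$ be attainable and critical. By (2.3) and the implicit function theorem, there are $\alpha_j(t)=O(t^2)$ such that

$$u_t=\bar u+th+\sum_{j\in I_0}\alpha_j(t)\bar h_j$$

satisfies $G_j(u_t)=tG_j'(\bar u)h$ for $j\in I_0$. For small $t>0$ this control is feasible, and $J(u_t)=\mathcal L(u_t)$. Since $u_t-\bar u$ vanishes outside $D$,

$$J(u_t)-J(\bar u)=\tfrac12t^2Q(h)+o(t^2),\qquad\mathcal E(u_t-\bar u)=\tfrac12t^2\|h\|_\nu^2+o(t^2).$$

So (c) gives $Q(h)\ge\alpha\|h\|_\nu^2$, and (d) gives $Q(h)\ge2\alpha\|h\|_{L^1}^2$. Both inequalities extend to $C_\nu$ by density.

(ii) *Expansion of the Lagrangian when (c) fails.* In this case there are feasible controls $u_k=\bar u+v_k\to\bar u$ in $L^r(\Omega)$ with

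$$J(u_k)<J(\bar u)+t_k^2/k,\qquad t_k^2=\mathcal E(v_k). \tag{4.1}$$

Take the subsequence and the function $h$ of Lemma 3.6. Put $y_k=y_{u_k}$ and $w_k=y_k-\bar y$, so that $w_k\to0$ in $C^1(\bar\Omega)$. We have $Aw_k=c_kw_k+\beta_kv_k$, where

$$c_k=\int_0^1f_y(x,\bar y+sw_k,\bar u)\,ds,\qquad\beta_k=\int_0^1f_u(x,y_k,\bar u+sv_k)\,ds .$$

Here $c_k\to\bar f_y$ uniformly, and $\beta_k\to\bar f_u$ boundedly and in measure. By (3.3),

$$w_k/t_k\to z_h\quad\text{in }H^1(\Omega). \tag{4.2}$$

The state equations and (2.1) yield

$$\mathcal L(u_k)-\mathcal L(\bar u)=\int_\Omega\big[H(x,y_k,u_k,\bar\varphi)-\bar H-\bar H_yw_k\big]dx+\Phi(y_k)-\Phi(\bar y)-\Phi'(\bar y)w_k .$$

The integrand equals $E(x,v_k)+\gamma_kv_kw_k+\frac12\bar H_{yy}w_k^2+o(w_k^2)$, uniformly in $x$, with

$$\gamma_k=\int_0^1\!\!\int_0^1H_{yu}(x,\bar y+sw_k,\bar u+s'v_k,\bar\varphi)\,ds\,ds' .$$

Since $\gamma_k\to\bar H_{yu}$ boundedly and in measure, (3.3) applies to $\gamma_k$ too. With (4.2) we obtain

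$$\lim_{k\to\infty}\frac{\mathcal L(u_k)-\mathcal L(\bar u)}{t_k^2}=1-\frac12\|h\|_\nu^2+\frac12Q(h). \tag{4.3}$$

(iii) *(a) implies (c).* Suppose that (c) fails, and use step (ii). By (4.2), $G_j(u_k)/t_k\to G_j'(\bar u)h$ for $j\in I_0$. Feasibility gives

$$J(u_k)-J(\bar u)=\mathcal L(u_k)-\mathcal L(\bar u)+\sum_j|\bar\lambda_jG_j(u_k)| .$$

By (4.1) and (4.3), $\bar\lambda_jG_j(u_k)=O(t_k^2)$ for every $j$. Together with feasibility this proves (2.6), so $h\in C_\nu$.

The same identity shows that the limit in (4.3) is nonpositive. As $\|h\|_\nu^2\le2$, we get $Q(h)\le0$, and (a) forces $h=0$. But then the limit in (4.3) equals $1$, a contradiction. $\square$

To pass from $C_\nu$ to $C_{L^2}$ when $N\ge4$, we use the following result.

**Proposition 4.2** (Frazier, Nazarov, and Verbitsky [10]). *Let $(X,\omega)$ be a $\sigma$-finite measure space. Let $\mathcal K:X\times X\to(0,\infty]$ be symmetric and measurable, and suppose that $1/\mathcal K$ satisfies the triangle inequality up to a constant factor. Set $\mathcal K_1=\mathcal K$ and $\mathcal K_{j+1}(x,x')=\int\mathcal K(x,\xi)\mathcal K_j(\xi,x')\,d\omega(\xi)$. If the operator with kernel $\mathcal K$ has norm less than one in $L^2(\omega)$, then for some constant $C$*

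$$\sum_{j\ge1}\mathcal K_j\le\mathcal K\exp(C\mathcal K_2/\mathcal K)\quad\text{on }X\times X.$$

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, suppose also that (I) holds. Then statements (a)–(d) are equivalent to (1.1).*

*Proof.* Clearly (a) implies (1.1). Conversely, assume (1.1). By density, $Q\ge0$ on $C_\nu$. Let $h\in C_\nu$ satisfy $Q(h)=0$. We show in three steps that $h\in L^2(\Omega)$. Then (1.1) gives $h=0$, and (a) follows.

(i) *A pointwise inequality.* Let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q$. Define $\psi\in H^1(\Omega)$ by

$$a(\psi,\zeta)-\int_\Omega\bar f_y\psi\zeta\,dx=\int_\Omega(\bar H_{yu}h+\bar H_{yy}z_h)\zeta\,dx+\Phi''(\bar y)(z_h,\zeta)\qquad\forall\zeta\in H^1(\Omega).$$

Then $Q(h,e)=\int_\Omega(\nu h+\bar H_{yu}z_h+\bar f_u\psi)e\,dx$ for all $e\in L^2_\nu$.

For a measurable set $F$ take $e=h1_F-\sum_{j\in I_0}(G_j'(\bar u)(h1_F))\bar h_j$. We have $h+se\in C_\nu$ for $|s|<1$, and therefore $Q(h,e)=0$. Since $F$ is arbitrary,

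$$\nu h+\bar H_{yu}z_h+\bar f_u\Big(\psi-\sum_{j\in I_0}Q(h,\bar h_j)\varphi_j\Big)=0\quad\text{a.e. in }\{h\ne0\}. \tag{4.4}$$

Put $\ell=N-1$ if $N\ge3$, and $\ell=5/4$ if $N=2$. Let $\kappa(x)=|x|^{N-2\ell}$, which equals $\mathcal N(x)$ if $N\ge3$. By (2.7), the Green function and its gradient are bounded by $C|x-x'|^{-\ell}$. Hence $|z_h|+|\nabla z_h|\le C|\cdot|^{-\ell}*|h|$.

The form $\Phi''(\bar y)$ is an integral with bounded coefficients, and $|\cdot|^{-\ell}*|\cdot|^{-\ell}=c\kappa$. The Green representation thus gives $|z_h|+|\psi|\le C\kappa*|h|$, first for bounded $h$ and then for all $h\in L^2_\nu$ by truncation. By (4.4), the function $\rho=\nu|h|\in L^2(V\,dx)$ satisfies

$$\rho\le C_0+C_0\,\kappa*(V\rho). \tag{4.5}$$

(ii) *Reduction to a contraction.* Set $\kappa_\varepsilon(x)=\kappa(x)\min\{1,\varepsilon/|x|\}$ and $S\rho=C_0\kappa_\varepsilon*(V\rho)$. The difference $\kappa-\kappa_\varepsilon$ is bounded, and $V\rho=|h|\in L^1(\Omega)$. So (4.5) gives $\rho\le C_\varepsilon+S\rho$. We claim that $S$ has norm at most $1/2$ in $L^2(V\,dx)$ for small $\varepsilon$.

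If $N\le3$, then

$$\|S1\|_{L^\infty(\Omega)}\le C_0\|\kappa_\varepsilon\|_{L^2(B_R)}\|V\|_{L^2}\le1/2$$

for small $\varepsilon$, and Schur's test applies.

If $N\ge4$, take $e_1,e_2$ in the unit ball of $L^2_\nu$, and split each according to whether $V>M$ or $V\le M$. For the terms involving $\{V>M\}$ use $\kappa_\varepsilon\le C\mathcal G$. For the remaining term use Young's inequality. This gives

$$\iint\kappa_\varepsilon(x-x')|e_1(x)e_2(x')|\,dx\,dx'\le C\,b(1)\,b(1_{\{V>M\}})+M\|\kappa_\varepsilon\|_{L^1(B_R)} .$$

The claim follows by choosing first $M$ and then $\varepsilon$.

In both cases $S^j\rho\to0$ in $L^2(V\,dx)$, and iteration yields

$$\rho\le C_\varepsilon\sum_{j\ge0}S^j1\quad\text{a.e. in }D. \tag{4.6}$$

(iii) *Square integrability.* If $N\le3$, the sum in (4.6) is at most $2$. Hence $|h|\le CV\in L^2(\Omega)$.

If $N\ge4$, apply Proposition 4.2 with $X=\mathbb R^N$, $d\omega=V\,dx$, and $\mathcal K(x,x')=C_0\kappa_\varepsilon(x-x')$. This is allowed because $1/\mathcal K$ is a multiple of $\max\{|x-x'|^{N-2},|x-x'|^{N-1}/\varepsilon\}$. Fix $x_0\notin\bar\Omega$. On $\Omega$ the function $\mathcal K(\cdot,x_0)$ lies between two positive constants. Therefore

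$$S^j1\le C\mathcal K_{j+1}(\cdot,x_0),\qquad\mathcal K_2(\cdot,x_0)\le C\,\mathcal N*V .$$

By (4.6), $|h|=V\rho\le CV\exp(C\,\mathcal N*V)$, which belongs to $L^2(\Omega)$ by (I). $\square$

*Remark 4.4.* Under (1.2) we have $\mathcal E(v)\ge c\|v\|_{L^2}^2$ for uniformly small variations. Hence, for problems satisfying (A1) and (A2), Theorem 4.3 contains [4, Theorem 4.3]. If $N\le3$ and $E\ge wv^2$ with $w>0$ and $1/w\in L^2(\Omega)$, then (1.1) gives quadratic growth in $L^{4/3}(\Omega)$, because $\|v\|_{L^{4/3}}^2\le\|1/w\|_{L^2}\,\mathcal E(v)$.

## 5. Necessity of the conditions on the Hamiltonian

We can now answer the first question of the introduction.

**Theorem 5.1.** *Fix $\Omega$ and $A$ satisfying (A1), a profile $(u_a,u_b,\bar u,E)$, and $r\in\{1,\infty\}$. The following statements are equivalent.*

(1) *The profile satisfies $(\mathrm C_r)$ and (I).*

(2) *In every problem (P) that satisfies (A2) and has $\bar u$ as a regular extremal with this profile, condition (1.1) implies that $\bar u$ is a local solution in $L^r(\Omega)$.*

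*If (1) fails, then (2) already fails for a problem with a linear state equation and no state constraints.*

The counterexamples come from one family. Let $\beta,c\in L^\infty(\Omega)$, and let $q$ be one of the forms $q(y,v)=yv$ and $q(y,v)=y^2$. Consider the problem without state constraints given by

$$f=\beta(x)(u-\bar u(x)),\qquad L=E(x,u-\bar u(x))+\tfrac12c(x)\,q\big(y,\beta(x)(u-\bar u(x))\big). \tag{5.1}$$

Here $\bar y=\bar\varphi=0$ and $J(\bar u)=0$. The control $\bar u$ is a regular extremal with the given profile, and

$$Q(h)=\int_\Omega\big[\nu h^2+c\,q(z_h,\beta h)\big]dx,\qquad z_h=T(\beta h).$$

**Lemma 5.2.** *Suppose that in problem (5.1) there are attainable directions $h_n$ such that*

$$q(z_{h_n},\beta h_n)\ge0,\qquad\int_\Omega q(z_{h_n},\beta h_n)\,dx=1,\qquad Q(h_n)\to0 .$$

*Then $L$ can be modified, preserving (A2), the profile, and $Q$, so that $\bar u$ is not a local solution in $L^\infty(\Omega)$. If $q=y^2$, the added term depends only on $y$.*

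*Proof.* We may assume that $Q(h_n)<2^{-n}$. By (3.1), there is $t_n>0$ such that $u_n=\bar u+t_nh_n$ is admissible, $\|u_n-\bar u\|_{L^\infty}\le1/n$, and $J(u_n)\le2^{-n}t_n^2$. Put $\xi_n=t_n(z_{h_n},\beta h_n)$.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth and vanish near the origin. If $q=yv$, we require $\chi=1$ outside the unit disc. If $q=y^2$, we require that $\chi$ depend only on $y$ and equal $1$ for $|y|\ge1$. By dominated convergence there is $s_n>0$ with

$$\int_\Omega q(\xi_n)\chi(\xi_n/s_n)\,dx\ge t_n^2/2 .$$

Define

$$P(\xi)=\sum_{n\ge1}2^{2-n}q(\xi)\chi(\xi/s_n).$$

The second derivatives of $q(\xi)\chi(\xi/s)=s^2(q\chi)(\xi/s)$ are bounded independently of $s$. Hence $P\in C^2(\mathbb R^2)$. Its derivatives up to order two vanish at the origin, and $P(0,v)=0$ for all $v$.

Subtracting $P(y,\beta(u-\bar u))$ from $L$ therefore preserves (A2), the adjoint state, the profile, and $Q$. Every term of $P(\xi_n)$ is nonnegative, so the new cost of $u_n$ is at most $2^{-n}t_n^2-2^{1-n}t_n^2<0$. $\square$

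*Proof of Theorem 5.1.* Theorem 4.3 gives (1) $\Rightarrow$ (2). If (1) fails, one of the following four cases occurs. In the first three we obtain a problem in which (1.1) holds and $\bar u$ is not a local solution in $L^\infty(\Omega)$, hence not in $L^1(\Omega)$ either.

(i) *$\nu$ vanishes on a subset of $D$ of positive measure.* Choose $Z\subset D\cap\{\nu=0\}$ of positive measure such that $\sigma1_Z$ is attainable. Let $x_0$ be a density point of $Z$. Choose pairwise disjoint sets $F_n\subset Z\cap B_{1/(2n)}(x_0)$ of positive measure.

The functions $Te$, with $e$ bounded and vanishing outside $F_n$, form an infinite-dimensional space. By the Caccioppoli inequality and Rellich's theorem, restriction to $\Omega\setminus B_{1/n}(x_0)$ is compact on this space for the $L^2$ norms. It cannot be bounded below. So there is such a function $e_n$ with

$$\|Te_n\|_{L^2(\Omega)}=1,\qquad\|Te_n\|_{L^2(\Omega\setminus B_{1/n}(x_0))}\le1/n .$$

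In (5.1) take $q=y^2$ and $c=|x-x_0|$. Take $\beta=-\sigma$ on $\bigcup_n\{e_n<0\}$ and $\beta=\sigma$ elsewhere. Then (1.1) holds, because $z_h\ne0$ whenever $h\ne0$. The directions $h_n=\sigma|e_n|$ are attainable, $\beta h_n=e_n$, and $0\le Q(h_n)\le C/n$. Lemma 5.2 applies.

In the other cases $\nu>0$ a.e. in $D$. We take $q=yv$ and $c=-1$, so that

$$J(\bar u+v)=\mathcal E(v)-\tfrac12\|\beta v\|_*^2,\qquad Q(h)=\|h\|_\nu^2-\|\beta h\|_*^2\quad(h\in C_{L^2}). \tag{5.2}$$

In cases (ii) and (iii) we construct a bounded function $\mu\ge0$ with the following property:

$$b(\mu)=1,\quad\text{and no nonnegative }h\in L^2_\nu\cap L^2(\Omega)\text{ satisfies }[\mu h]=\|h\|_\nu=1 . \tag{5.3}$$

This is enough. Indeed, take $\beta=\sigma\mu$. Since $\|\beta h\|_*\le[\mu|h|]$, property (5.3) implies (1.1). Since $b(\mu)=1$, monotone approximation gives $e_n\ge0$ with $\sigma e_n$ attainable, $[\mu e_n]=1$, and $\|e_n\|_\nu\to1$. Lemma 5.2 then applies to $h_n=\sigma e_n$.

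(ii) *$\nu>0$ a.e. in $D$, but $\nu$ is not tight.* There is $c_1>0$ such that $b(1_{\{V>M\}})>c_1$ for all $M$. We can thus choose an increasing sequence $M_n\ge16^n$ such that the sets $F_n=\{M_n<V\le M_{n+1}\}$ satisfy $c_1\le b(1_{F_n})<\infty$.

By the intermediate value theorem, choose successively $\mu_n\in[0,1/c_1]$ with

$$b\Big(\sum_{i\le n}\mu_i1_{F_i}\Big)=1-2^{-n}.$$

Then $\mu=\sum_n\mu_n1_{F_n}$ is bounded and $b(\mu)=1$. If $[\mu h]=\|h\|_\nu=1$, splitting $h$ at the level $V=M_{n+1}$ gives

$$1\le1-2^{-n}+\|h1_{\{V>M_{n+1}\}}\|_\nu\le1-2^{-n}+4^{-n}\|h\|_{L^2}.$$

Hence $\|h\|_{L^2}\ge2^n$ for every $n$, which proves (5.3).

(iii) *$\nu$ is tight and (I) fails.* By (2.7), there is $\lambda>0$ with $Ve^{\lambda TV}\notin L^2(\Omega)$, where $TV$ is defined through the kernel $\mathcal G$. Choose $M$ so large that $\lambda^{1/2}b(1_{\{V>M\}})<1$ and $|\{0<V\le M\}|>0$. There is then $\mu_0>0$ such that

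$$\mu=\lambda^{1/2}1_{\{V>M\}}+\mu_01_{\{0<V\le M\}}$$

satisfies $b(\mu)=1$.

Let $h\ge0$ satisfy $[\mu h]=\|h\|_\nu=1$. Then $h$ minimizes the nonnegative form $\|\cdot\|_\nu^2-\|\mu\,\cdot\|_*^2$ on $L^2_\nu$. Hence $h=\mu V\psi$, where $\psi=T(\mu h)$. Thus $A\psi=W\psi$ with $W=\mu^2V\ge\lambda V-\lambda M$. By (2.7), $\psi\ge c_2$ for some constant $c_2>0$.

We use the classical logarithmic substitution $w=1+\log(\psi/c_2)\ge1$. Testing the equation for $\psi$ with $\zeta/\psi$, where $0\le\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$, we find

$$\int_\Omega W\zeta\,dx=a(\psi,\zeta/\psi)\le a(w,\zeta).$$

By truncation, $\int_\Omega W\zeta\,dx\le a(w,\zeta)$ for all nonnegative $\zeta\in H^1(\Omega)$. The weak maximum principle gives $w\ge T(\min\{W,n\})$ for every $n$. Hence $w\ge TW\ge\lambda TV-C$. It follows that $h\ge c_3Ve^{\lambda TV}$ with $c_3>0$, which proves (5.3).

(iv) *$\nu$ is tight and $(\mathrm C_r)$ fails.* The function $m$ is nondecreasing in both arguments. By Lemma 3.4, there are $c_0>0$ and variations $v_n\to0$ in $L^r(\Omega)$ such that

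$$|\{v_n\ne0\}|\le2^{-n},\qquad[v_n]^2>2c_0\,\mathcal E(v_n).$$

We have $[v]^2\le2[v^+]^2+2[v^-]^2$ and $\mathcal E(v)=\mathcal E(v^+)+\mathcal E(-v^-)$. Replacing $v_n$ by $v_n^+$ or $-v_n^-$, we may assume that each $v_n$ has constant sign and that $[v_n]^2>c_0\mathcal E(v_n)$.

Take $\beta=(2/c_0)^{1/2}1_F$, where $F=\bigcup_{n\ge n_0}\{v_n\ne0\}$. By (3.2), $b(\beta)<1$ if $n_0$ is large. Then (5.2) shows that (1.1) holds, while $J(\bar u+v_n)<0$ for all $n\ge n_0$. $\square$

*Remark 5.3.* Theorem 5.1 concerns all problems sharing a profile. Its conditions are not necessary for optimality in an individual problem, as convex problems show. Also, the perturbation in Lemma 5.2 is only $C^2$, and we do not determine the exact conditions for smoother classes of data. The next example shows that (1.1) can be insufficient even for data that are polynomial in $(y,u)$.

**Example 5.4.** *A quartic cost.* Let $N\le3$, $\Omega=B_2(0)$, $A=-\Delta+1$, $f=u$, and $u_b=-u_a=2$. Put $\bar u=(|x|^2-1)^{1/3}$, $\bar y=T\bar u$, and

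$$L=\tfrac14u^4-\bar u^3u-\tfrac c2(y-\bar y)^2-\Lambda(y-\bar y)^3 .$$

Then $\bar u$ is an extremal with $\nu=3\bar u^2$. As in Example 3.3, $(\mathrm C_1)$ holds and $V\notin L^2(\Omega)$. Tightness makes $T:L^2_\nu\to L^2(\Omega)$ compact. Let $1/c$ be the square of its norm.

The form $Q(h)=\|h\|_\nu^2-c\|Th\|_{L^2}^2$ is nonnegative and has nonzero null directions. If $h$ is one, so is $|h|$. Then $\nu|h|=cT^2|h|$ is bounded below by a positive constant, so $h\notin L^2(\Omega)$. Thus (1.1) holds.

Averaging over rotations, we get a radial null direction $h>0$. The function $\psi=\nu h=cT^2h$ is radial, lies between two positive constants, and is $C^2$ near $|x|=1$. The variations $v_t=(\bar u^3+t\psi)^{1/3}-\bar u$ tend to zero uniformly as $t\downarrow0$. Set $g(t)=t\int_\Omega\psi v_t\,dx-\mathcal E(v_t)$. A computation gives $g(0)=g'(0)=0$ and

$$g''(t)=\frac13\int_\Omega\psi^{4/3}\,|\bar u^3/\psi+t|^{-2/3}dx,\qquad g''(0)=c\|Th\|_{L^2}^2 .$$

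Using $\bar u^3/\psi+t$ as the radial variable near $|x|=1$, we see that $g''$ is Lipschitz near $0$. Expanding $\|Tv_t-tTh\|_{L^2}^2\ge0$ now gives

$$\mathcal E(v_t)-\tfrac c2\|Tv_t\|_{L^2}^2\le\tfrac12t^2g''(0)-g(t)\le Ct^3 .$$

On the other hand, $Tv_t\ge c't$ with $c'>0$. Neither $C$ nor $c'$ depends on $\Lambda$. For large $\Lambda$ we conclude that $J(\bar u+v_t)<J(\bar u)$ for all small $t>0$.

## 6. Problems with separated state and control

We call (P) *separated* if $f=f^1(x,y)+f^2(x,u)$, $L=L^1(x,y)+L^2(x,u)$, and no $g_j$ depends on $\nabla y$. The usual tracking problems are of this type. Let $m^0$ and $(\mathrm C_r^0)$ be defined like $m$ and $(\mathrm C_r)$, with $\operatorname{cap}K$ replaced by $1$. Thus $(\mathrm C^0_1)$ says that the functions $t^{-2}E^*_\infty(\cdot,t)$, $t>0$, are equi-integrable.

**Theorem 6.1.** *Let $N\le3$, so that (I) means $V\in L^2(\Omega)$. Theorems 4.1, 4.3, and 5.1 remain true if only separated problems are considered and $(\mathrm C_r)$ is replaced by $(\mathrm C^0_r)$.*

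*Proof.* Redefine $\|w\|_*=\|Tw\|_{L^2}$ and $[w]=\|T|w|\|_{L^2}$. By (2.7), $[w]$ is equivalent to $\|w\|_{L^1}$. The properties of $[\cdot]$ listed with (2.8) persist, and weak convergence in $L^2(\Omega)$ still implies convergence in $\|\cdot\|_*$.

Use constant functions $\zeta=t$ in the proof of Lemma 3.4. This shows that the least constant in $\|v\|_{L^1}^2\le\tilde m\,\mathcal E(v)$ is $4m^0$. Lemmas 3.5 and 3.6 then follow as before.

For Theorem 4.1, note that $(A-\bar f_y)^{-1}w=Tw+(A-\bar f_y)^{-1}(\bar f_yTw)$. Hence $\|(A-\bar f_y)^{-1}w\|_{L^2}\le C\|w\|_*$. So $h\mapsto z_h$ is continuous from $L^2_\nu$ to $L^2(\Omega)$, and (4.2) holds in $L^2(\Omega)$. This suffices, because $\gamma_k=0$ and no gradients occur.

For Theorem 4.3, we now have $\bar H_{yu}=0$ and $\psi\in H^2(\Omega)\subset L^\infty(\Omega)$. Thus (4.4) gives $|h|\le CV$ directly.

For Theorem 5.1, the problem built in case (i) is already separated. In the other cases take $q=y^2$ and $c=-1$. Then (5.2) holds with the new norm, and cases (ii) and (iv) are unchanged. In case (iii), $V\notin L^2(\Omega)$, and we take the constant $\mu=1/b(1)$. If $h\ge0$ and $[\mu h]=\|h\|_\nu=1$, then $h=\mu^2V\,T^2h$. By (2.7), $T^2h$ is bounded below by a positive constant, so (5.3) holds. $\square$

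**Corollary 6.2.** *Let $N\le3$ and assume (A1). Consider a profile with $E(x,v)=d(x)v$, $d\ne0$ a.e., and $\operatorname{ess\,inf}(u_b-u_a)>0$. Consider all separated problems satisfying (A2) that have $\bar u$ as a regular extremal with this profile. Then $\bar u$ is a local solution in $L^\infty(\Omega)$ of all of them if and only if*

$$|\{|d|\le t\}|=O(t)\quad\text{as }t\downarrow0 .$$

*It is a local solution in $L^1(\Omega)$ of all of them if and only if $|\{|d|\le t\}|=o(t)$.*

*Proof.* Here $|D|=0$, so (1.1) and (I) hold trivially. Moreover,

$$E_\varepsilon^*=\min\{\varepsilon,u_b-u_a\}\,(t-|d|)^+,\qquad\tfrac t2\,1_{\{|d|\le t/2\}}\le(t-|d|)^+\le t\,1_{\{|d|\le t\}} .$$

Put $\Theta(\delta)=\sup_{t>0}t^{-1}\min\{\delta,|\{|d|\le t\}|\}$. For small $\delta$, $m^0(\delta,\delta)$ is comparable to $\delta\,\Theta(\delta)$, and $m^0(\infty,\delta)$ is comparable to $\Theta(\delta)$. Since $|\{|d|\le t\}|\to0$ as $t\downarrow0$,

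$$\lim_{\delta\to0}\Theta(\delta)=\limsup_{t\downarrow0}t^{-1}|\{|d|\le t\}| ,$$

and $\Theta\equiv\infty$ if this upper limit is infinite. Both assertions follow from Theorem 6.1. $\square$
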